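# Robust Learning From Nearby Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Jain, Ott, Sharma, and Stephan proved that every class of computable functions with a dense, computably enumerable subclass is robustly learnable from selected contexts. In particular, this holds for the class of all computable functions. We give a simpler proof, based on the observation that every computable function is a local minimum of the minimal-index function. Any program for a sufficiently close context therefore bounds the least program for the target, and the learner obtains such a bound by identifying the context. The same idea gives a short proof of their stronger result on parallel learning, and extends it to every class with a dense, computably enumerable subclass.

## 1 Introduction

A learning task can become easier when a related task, called a *context*, is presented with it. This effect is familiar from multitask learning [3]. Within inductive inference it was established by Angluin, Gasarch, and Smith [1] and by Kinber, Smith, Velauthapillai, and Wiehagen [9]. Their constructions write a program for one function into the values of another, so a simple transformation of the data can erase the help.

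Following a proposal of Bārzdiņš, Fulk [6] called a class *robustly* learnable if its image under every general recursive operator is learnable. Case, Jain, Ott, Sharma, and Stephan [4] showed that the benefit of context survives this requirement. We first recall their argument and then explain which parts of it can be dropped. Theorem numbers and comparisons refer to the conference version of [4].

### 1.1 The Known Proofs

Theorem 4.4 of [4] says that a class with a dense, computably enumerable subclass $D$ is robustly learnable from selected contexts. Its proof takes an initial segment of the target $f$ from which the relevant operators compute all their values up to the least program for $f$. The context is an extension of this segment in $D$.

The learner then has two modes. While the transformed target and context agree, it uses Gold's identification by enumeration [7]. When they disagree, it reads the position of the first disagreement as a bound on a program for $f$. It translates this into a bound for the transformed target and applies a theorem of Freivalds and Wiehagen [5].

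Theorem 4.5 of [4] pairs off all computable functions so that both members of each pair are robustly learned, in either order. Its proof adds a counting argument, which bounds in the limit how far the pairing construction had to search for a partner.

### 1.2 The Present Approach

Our proof rests on one inequality: for suitable contexts, and up to a constant depending on the operator,

$$\text{least program for the transformed target}\ \le\ \text{least program for the transformed context}.$$

The context can always be identified by enumeration, and any program for it supplies the required bound. The learner never compares its two inputs. This removes the coding by disagreement positions, the two modes, and the translation of bounds through the operator. In the parallel theorem, an inclusion test between two finite sets replaces the counting argument.

Several ingredients are inherited. From [4] we keep the choice of nearby contexts in $D$, the device of letting the $n$-th target attend to operators $0,\dots,n$, the greedy pairing, and the use of [5, 7]. For the identity operator, the local minimum property follows from Schubert's result [11] that every computable function has a finite sample whose minimal programs compute the whole function. The contribution here is its application to robust learning from context.

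## 2 Preliminaries

Fix an acceptable numbering $\varphi_0,\varphi_1,\dots$ of the partial computable functions on $\omega=\{0,1,\dots\}$, and let $REC$ consist of the total ones. For $f\in REC$, put $\mathit{MinInd}(f)=\min\{e\mid\varphi_e=f\}$ and $f[s]=f(0)\dots f(s-1)$. We write $\varphi_e\subseteq f$ if $\varphi_e$ agrees with $f$ wherever $\varphi_e$ is defined.

A property holds *for all $g$ near $f$* if, for some $s$, it holds for every $g\in REC$ with $g[s]=f[s]$. A subclass $D\subseteq S$ is *dense* in $S$ if every initial segment of a member of $S$ has an extension in $D$. Thus, if $f\in S$ and each of finitely many properties holds for all $g$ near $f$, then some $g\in D$ has them all.

A class of total functions is *computably enumerable* (c.e.) if it is empty or equals $\{\varphi_{p(i)}\mid i\in\omega\}$ for some $p\in REC$. The eventually zero functions form a dense c.e. subclass of $REC$.

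A *general recursive operator* is a recursive operator that sends total functions to total functions [10]. We use only three standard properties.

- There are countably many such operators. We fix a noneffective list $\Theta_0,\Theta_1,\dots$ of them.
- Each such $\Theta$ is continuous: given $f$ and $x$, we have $\Theta(g)(x)=\Theta(f)(x)$ for all $g$ near $f$.
- Each such $\Theta$ maps $REC$ into $REC$ and, by the s-m-n theorem, c.e. classes to c.e. classes.

A *learner* is a total algorithm that receives, at stage $s$, the first $s$ values of its input functions. It computes an object *in the limit* if it outputs that object at all but finitely many stages.

*Identification by enumeration* [7] is the following learner for a c.e. class $\{\varphi_{p(i)}\mid i\in\omega\}$. On $v[s]$, output $p(i)$ for the least $i\le s$ with $\varphi_{p(i)}[s]=v[s]$, or $0$ if there is none. If $v$ is in the class, the finitely many candidates before its first occurrence are eventually refuted. The outputs therefore converge to a program for $v$, which we call $E(v)$.

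## 3 Learning From Nearby Contexts

We begin with the learning criterion.

**Definition 3.1 ([4])** A class $P\subseteq REC\times REC$ is in **ConEx** if some learner, on each $(u,v)\in P$, computes a program for $u$ in the limit. It is in **RobConEx** if

$$\Theta(P)=\{(\Theta(f),\Theta(g))\mid (f,g)\in P\}$$

is in **ConEx** for every general recursive operator $\Theta$. A class $S\subseteq REC$ is in **RobSelEx** if, for some mapping $C:S\to S$, the class $S^C=\{(f,C(f))\mid f\in S\}$ is in **RobConEx**.

The mapping $C$ need not be effective, but it must serve all operators. The learner may depend on the operator.

An upper bound on the least program suffices for learning. We include the standard amalgamation proof (see also [2]). For $u\in REC$ and $b\in\omega$, let

$$I(u,b)=\{e\le b\mid \varphi_e\subseteq u\}.$$

**Fact 3.2 (Freivalds and Wiehagen [5])** *From the values of $u$ and a sequence of numbers $b_0,b_1,\dots$ converging to $b$, one can compute in the limit the set $I(u,b)$ and a program $A(u,b)$, such that $A(u,b)$ computes $u$ whenever $b\ge \mathit{MinInd}(u)$.*

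**Proof.** At stage $s$, take the programs $e\le b_s$ and discard those that, on some $x<s$, halt within $s$ steps with a value other than $u(x)$. The remaining set stabilizes at $I(u,b)$. Output a program, depending only on this set, that runs its members in parallel on a given argument and returns the first value obtained. No member of $I(u,b)$ returns a wrong value, and if $b\ge \mathit{MinInd}(u)$, one of them is total. □

The contexts are provided by the following observation.

**Lemma 3.3** *Let $\Theta$ be a general recursive operator and $f\in REC$. Then $\mathit{MinInd}(\Theta(f))\le \mathit{MinInd}(\Theta(g))$ for all $g$ near $f$.*

**Proof.** Only finitely many members of $REC$ have a smaller minimal index than $\Theta(f)$. For each, fix an argument at which it differs from $\Theta(f)$. For all $g$ near $f$, the function $\Theta(g)$ agrees with $\Theta(f)$ at these arguments, so it is none of those functions. □

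We can now prove the main theorem.

**Theorem 3.4 ([4, Theorem 4.4])** *Every $S\subseteq REC$ with a dense c.e. subclass belongs to* **RobSelEx**. *In particular, $REC$ does.*

**Proof.** We may assume $S\neq\emptyset$. Let $D$ be the subclass, and list $S$ without repetition as $f_0,f_1,\dots$ (the list may be finite). By Lemma 3.3 and density, choose $C(f_n)\in D$ such that

$$\mathit{MinInd}(\Theta_k(f_n))\le \mathit{MinInd}(\Theta_k(C(f_n)))\qquad\text{for all }k\le n.$$

Fix $k$, and let $c$ bound the finitely many numbers $\mathit{MinInd}(\Theta_k(f_n))$ with $n<k$. Then every $(u,v)\in\Theta_k(S^C)$ satisfies

$$\mathit{MinInd}(u)\le \mathit{MinInd}(v)+c.$$

Since $v$ lies in the c.e. class $\Theta_k(D)$, identification by enumeration converges to a program $E(v)$ for $v$. Hence $E(v)+c\ge \mathit{MinInd}(u)$, and Fact 3.2 yields in the limit the program $A(u,E(v)+c)$ for $u$. □

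## 4 Learning Both Functions in Either Order

The preceding learner identifies the context as well as the target. It thus meets the following criterion.

**Definition 4.1 ([1, 4])** A class $P\subseteq REC\times REC$ is in **ParEx** if some learner, on each pair in $P$, computes programs for both components in the limit. It is in **RobParEx** if $\Theta(P)\in$ **ParEx** for every general recursive operator $\Theta$.

Theorem 4.5 of [4] also requires every computable function to occur in both coordinates. To achieve this we admit each pair in both orders, so the learner is no longer told which input comes from $D$. It will use the sets $I(\cdot,b)$ to choose between the procedures $E$ and $A$.

**Lemma 4.2** *Let $\Theta$ be a general recursive operator, $f\in REC$, and $b\in\omega$. Then $I(\Theta(g),b)\subseteq I(\Theta(f),b)$ for all $g$ near $f$.*

**Proof.** For each $e\le b$ outside $I(\Theta(f),b)$, fix an argument at which $\varphi_e$ is defined and differs from $\Theta(f)$. For all $g$ near $f$, the function $\Theta(g)$ agrees with $\Theta(f)$ at these arguments, so no such $e$ is in $I(\Theta(g),b)$. □

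**Theorem 4.3** *If $S\subseteq REC$ has a dense c.e. subclass, there is a mapping $C:S\to S$ such that $C(C(f))=f$ for all $f\in S$ and $S^C\in$* **RobParEx**. *In particular, some class in* **RobParEx** *has both projections equal to $REC$.*

The last assertion is Theorem 4.5 of [4].

**Proof.** Take $D$ and $f_0,f_1,\dots$ as before, and let $E_k$ denote identification by enumeration for a fixed enumeration of $\Theta_k(D)$.

We match the members of $S$ in steps. At step $n$, if $f_n$ is still unmatched, choose an unmatched $g\in D$, possibly $f_n$ itself, such that for each $k\le n$ the functions $u=\Theta_k(f_n)$ and $v=\Theta_k(g)$ satisfy:

(1) $\mathit{MinInd}(u)\le \mathit{MinInd}(v)$;

(2) if $u\in\Theta_k(D)$, then $I(v,E_k(u))\subseteq I(u,E_k(u))$.

By Lemmas 3.3 and 4.2, these conditions hold for all $g$ near $f_n$. Also, all $g$ near $f_n$ are unmatched, since the finitely many matched functions differ from $f_n$. So $g$ exists by density. Set $C(f_n)=g$ and $C(g)=f_n$. This defines $C$ on all of $S$, with $C(C(f))=f$.

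Fix $k$. The steps $n<k$ contribute finitely many pairs to $\Theta_k(S^C)$, and we store programs for these pairs in a table. As long as some table entry agrees with the data, the learner outputs the first such entry. This identifies the stored pairs, and on every other pair the table is eventually abandoned.

It remains to treat inputs $(w_0,w_1)$ equal to $(u,v)$ or $(v,u)$, where $v\in\Theta_k(D)$ and (1) and (2) hold. Run identification by enumeration for $\Theta_k(D)$, accepting a candidate as long as it agrees with *either* input. This converges to the first enumerated program $b$ that computes $u$ or $v$. For $j=0,1$, the learner uses, as its hypothesis for $w_j$, the current approximation to

$$
\begin{cases}
E_k(w_j) & \text{if } I(w_j,b)\subseteq I(w_{1-j},b),\\
A(w_j,b) & \text{otherwise.}
\end{cases}
$$

The test is made on the approximations given by Fact 3.2, so it stabilizes. We check that the procedure finally selected for each function succeeds.

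*The function $u$.* Since $b$ computes $u$ or $v$, condition (1) gives $b\ge \mathit{MinInd}(u)$. Thus $A(u,b)$ is correct. If enumeration is selected instead, then $\mathit{MinInd}(u)\in I(u,b)\subseteq I(v,b)$. This forces $u=v\in\Theta_k(D)$, so enumeration succeeds too.

*The function $v$.* Enumeration succeeds because $v\in\Theta_k(D)$. Suppose that $A(v,b)$ is selected instead, so that $I(v,b)\not\subseteq I(u,b)$. If $b$ computed $u$, we would have $u\in\Theta_k(D)$ and $b=E_k(u)$, contradicting (2). Hence $b$ computes $v$, so $b\ge \mathit{MinInd}(v)$ and $A(v,b)$ is correct.

Therefore $S^C\in$ **RobParEx**. Both of its projections equal $S$, since $C$ is a bijection. □

For $S=REC$ one can also demand $g\ne f_n$ at every step, because each initial segment has infinitely many eventually zero extensions. As in [4], no function is then paired with itself.

## 5 Conclusion

Robust learning from selected contexts reduces to two elementary facts: only finitely many functions have programs below a given bound, and continuity lets a nearby context avoid them all. The learner identifies the context and uses its program as a bound for the target.

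Jain, Smith, and Wiehagen [8] observed that robustness still permits topological forms of coding, and the proofs in [4] use such coding. The argument above shows how little of it has to be arranged. For any given operator, every sufficiently close context carries the required information in the size of its least program.
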